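# Structure Estimation for Binary Markov Networks with Cycles and Unknown Misclassification Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study graph estimation for a binary Markov network whose $p$ variables are recorded with independent errors, at false positive and false negative rates that are unknown and differ between variables. We assume bounded degrees and parameters, nonzero interactions bounded away from zero, and error rates whose sum is bounded below one. If the graph is large, 3-connected and triangle-free, we recover it exactly from $O(\log p)$ observations in $O(p^2\log p)$ time. From $n$ observations we estimate all parameters and error rates at the rate $\sqrt{(\log p)/n}$. No genericity, incoherence or correlation decay is needed. The same holds for large 3-connected graphs with triangles in which shortest paths can be prolonged, such as the triangular lattice on a torus. On any graph of bounded degree, the estimator reports no false edges with high probability. Under 2-connectivity the graph need not be identifiable. The constants in our bounds are not explicit.

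KEY WORDS: Graphical model, Hidden Markov random field, Identifiability, Ising model, Misclassification.

## 1 Introduction

The graph of a binary Markov network records the conditional independence relations among its variables. It can be estimated by penalized logistic regressions, fitted separately (Ravikumar et al., 2010) or jointly (Guo et al., 2010). For bounded degrees and interaction strengths, $O(\log p)$ observations and nearly quadratic time suffice without incoherence (Bresler, 2015; Klivans and Meka, 2017).

These results assume that the variables are recorded correctly. In their study of Senate votes, Guo et al. (2010) impute the missing votes and expect the effect to be small. They also question the analysis of Banerjee et al. (2008), in which missing votes became "no" votes. This raises a basic question: can the network be recovered when an unknown fraction of each variable's entries is wrong? Even independent errors destroy the conditional independence relations, so that regression on the recorded data estimates the wrong object.

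Several special cases are understood. Goel et al. (2019) treat entries that are missing, or flipped with known probabilities. Bresler et al. (2013) allow sufficiently small errors, and give a small example in which errors destroy identifiability. With unknown and unequal rates, a tree can be recovered up to exchanging leaves with their neighbors (Katiyar et al., 2020; Tandon et al., 2021; Casanellas et al., 2024). The latent variable method of Anandkumar and Valluvan (2013) allows cycles, provided that they are long and correlations decay. For Gaussian models with unknown noise variances, Zahin et al. (2022) recover the tree formed by the 2-connected blocks, but not the edges inside them. To our knowledge, no earlier guarantee covers unknown and substantial error rates even on a square lattice.

We show that for binary variables, enough connectivity makes the errors identifiable. Our result covers all sufficiently large 3-connected triangle-free graphs of bounded degree, and a class of graphs with triangles. It holds at every parameter value within fixed bounds, including strong interactions of mixed signs. The order in $p$ of the sample size and running time is that of the results above for clean data. The errors must be independent across variables, so imputation from the other entries of an observation is not covered.

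The proof shows that a second explanation of the data would give the true model a symmetry acting on a few variables, and that connectivity forbids such symmetries. Comparing tensors under invertible maps of each coordinate is familiar from the theory of tensor networks (Molnár et al., 2018). We also use the uniqueness theorem of Kruskal (1977) and adapt the greedy screening of Bresler (2015).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 illustrates their conditions and limits.

## 2 Methodology

### 2.1 Problem Setup

Let $X\in\{0,1\}^p$ follow the Ising model

$$P(x)\propto\exp\Big(\sum_j\theta_jx_j+\sum_{j<k}\theta_{jk}x_jx_k\Big),\tag{1}$$

with graph $G=(V,E)$, where $E=\{\{j,k\}:\theta_{jk}\neq0\}$. Write $N(j)$ for the neighbors of $j$, and $N[j]=N(j)\cup\{j\}$. For $T\subset V$, let $\partial T$ be the set of nodes outside $T$ with a neighbor in $T$. The conditional odds at node $b$ are

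$$\frac{P(x_b=1,x_{-b})}{P(x_b=0,x_{-b})}=\rho_b(x):=\exp\Big(\theta_b+\sum_k\theta_{bk}x_k\Big).\tag{2}$$

We observe $n$ independent copies of $Y\in\{0,1\}^p$. Given $X$, the $Y_j$ are independent, and $Y_j=y$ with probability $K_j(y,X_j)$. The unknown $2\times2$ matrix $K_j$ is the *channel* of node $j$. Its determinant is one minus the sum of the two error rates. We assume the following, with known constants $d\ge3$ and $\alpha,\beta,\kappa>0$.

**(A) Boundedness:** All degrees are at most $d$. Further, $|\theta_j|\le\beta$ and $\det K_j\ge\kappa$ for all nodes, and $\alpha\le|\theta_{jk}|\le\beta$ for all edges.

Throughout, "constant" means depending only on $d,\alpha,\beta,\kappa$, and $\|\cdot\|$ is the largest absolute entry.

### 2.2 Estimating the Graph and the Channels

Fix $\delta\in(0,1/2)$ and put $\eta=\{\log(p/\delta)/n\}^{1/2}$. The estimator has three steps.

**Step 1: Screening.** For each node $j$, build a list $L_j$, initially empty, in $d$ rounds. In each round, consider every subset $F$ of the current list with $|F|<d$, and every choice of channels $(\tilde K_k)_{k\in F}$ from a fixed $\epsilon_0$-net. Weight each observation $y$ in proportion to $\prod_{k\in F}\tilde K_k^{-1}(0,y_k)$. Starting from $Z=\emptyset$, make $m_0$ forward selection steps among the nodes outside $F\cup\{j\}$, each minimizing the weighted sample version of

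$$\mathrm{Res}(Z)=\mathbb E\,\mathrm{Var}(Y_j\mid Y_Z).$$

Append $Z$ to $L_j$. Ties and undefined values are resolved arbitrarily. The constants $m_0,\epsilon_0$ are chosen in Appendix II, and the lists have bounded size.

**Step 2: Testing.** A *candidate* at $b$ consists of a set $S\not\ni b$ with $|S|\le d$, channels $\tilde K_j$ for $j\in R=S\cup\{b\}$, and parameters $\tilde\theta_b$ and $(\tilde\theta_{bk})_{k\in S}$, all in the ranges of (A). We try all candidates with $S\subset L_b$ and values in $\eta$-nets of these ranges.

Let $U=\bigcup_{j\in R}L_j\setminus R$. Apply $\bigotimes_{j\in R}\tilde K_j^{-1}$ to the empirical distribution of $(Y_b,Y_S,Y_U)$, and call the result $\hat\pi$. Retain the candidate if, for all $\xi\in\{0,1\}^S$ and $\zeta\in\{0,1\}^U$,

$$\Big|\hat\pi(1,\xi,\zeta)-\exp\Big(\tilde\theta_b+\sum_{k\in S}\tilde\theta_{bk}\xi_k\Big)\hat\pi(0,\xi,\zeta)\Big|\le\lambda.\tag{3}$$

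**Step 3: Reconciling.** Each node $j$ keeps a set $\mathcal K_j$ of possible channels, initially the whole net. Make $p$ sweeps through the nodes, doing the following at each $b$.

1. Discard the candidates at $b$ with $\tilde K_b\notin\mathcal K_b$.
2. Let $\hat N(b)$ be the intersection of the sets $S$ of the remaining candidates.
3. For $j\in\hat N(b)\cup\{b\}$, remove from $\mathcal K_j$ every channel that no remaining candidate at $b$ assigns to $j$.

The estimated edge set $\hat E$ joins each $b$ to $\hat N(b)$. The estimates $\hat K_b,\hat\theta_b,\hat\theta_{bk}$ come from a remaining candidate at $b$ with smallest $|S|$, and $\hat\theta_{bk}=0$ for $k\notin S$.

Step 1 takes $O(np^2)$ operations, and each node has $O(\eta^{-3d-3})$ candidates. The total cost is $O\{p^2(n+\eta^{-3d-3})\}$, which is $O(p^2\log p)$ when $n\asymp\log p$.

## 3 Theoretical Properties

We use two conditions on the graph near a node $b$. Neither involves the parameter values.

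**(B) Connectivity:** Every nonempty set $T$ of at most $2d$ nodes, all within distance $2d$ of $b$, has $|\partial T|\ge3$.

**(C) Anchoring:**

- (C1) If $T\not\ni b$ has at most $d$ nodes and contains a neighbor of $b$, then $\partial T\not\subset N[b]$.
- (C2) For each $c\notin N[b]$, either some neighbor of $b$ is at distance at least three from $c$, or neither $b$ nor $c$ lies in a triangle.

Condition (B) holds everywhere if $G$ is 3-connected and $p\ge2d+3$. Condition (C) prevents a small set of nodes from imitating $b$, and is needed only at occasional nodes. Define the *depth* $r(b)$ as the least length of a path that starts at a node satisfying (C), ends at $b$, and has (B) at all its nodes. Put $r(b)=\infty$ if there is no such path.

**Theorem 1** *(Local estimation). Assume (A). There are constants $C_\lambda$ and $C>1$ such that, if $\lambda=C_\lambda\eta$ and $C\eta\le1$, the following hold with probability at least $1-\delta$.*

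*(i) $\hat E\subset E$.*

*(ii) Every node $b$ with $C^{r(b)+1}\eta\le1$ has $\hat N(b)=N(b)$, and*

$$\max\Big\{\|\hat K_b-K_b\|,\ |\hat\theta_b-\theta_b|,\ \max_k|\hat\theta_{bk}-\theta_{bk}|\Big\}\le C^{r(b)+1}\eta .$$

Say that $G$ has *no dead ends* if, whenever $1\le\mathrm{dist}(j,k)\le d$, some neighbor of $k$ is farther from $j$ than $k$ is.

**Theorem 2** *(Structure estimation). Assume (A), and let $G$ be 3-connected with $p\ge d^{d+1}$. Suppose that $G$ is triangle-free or has no dead ends. There is a constant $M$ such that, if $\lambda=C_\lambda\eta$ and $n\ge M\log(p/\delta)$, then with probability at least $1-\delta$ we have $\hat E=E$, and every parameter and error rate is estimated to within $M\sqrt{\log(p/\delta)/n}$.*

With $q=|E|$, the $\ell_2$ error of the interactions is therefore $O(\sqrt{q(\log p)/n})$. Guo et al. (2010) obtain this rate from clean data under incoherence and $n\gtrsim q^3\log p$.

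The order $\log p$ in the sample size is necessary. The prism over an even cycle is 3-connected and triangle-free and has $\exp\{\Omega(p\log p)\}$ labelings, whereas the data contain $np$ bits.

**Theorem 3** *(Identifiability).*

*(i) Let $G$ be 3-connected, with degrees at most $d$, $p\ge2d+3$, and at least one node satisfying (C). Among all Ising models with degrees at most $d$ and channels of positive determinant, the distribution of $Y$ determines the parameters and the channels.*

*(ii) Let $j$ have exactly two neighbors $k,l$, which are not adjacent, and let $\theta_j=-(\theta_{jk}+\theta_{jl})/2$. Suppose that $K_j$ flips $X_j$ with probability $\epsilon\in(0,1/2)$. Then $Y$ has the same distribution under an Ising model that contains the edge $\{k,l\}$ and records node $j$ without error.*

Part (ii) applies to a long cycle, which is 2-connected and satisfies (C) everywhere. Thus 3-connectivity cannot be weakened to 2-connectivity in part (i). The theorems are proved in Appendix I.

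## 4 Examples

**Example 1: Lattice Networks.** Square and hexagonal lattices on large tori are 3-connected and triangle-free. So are large boxes in $\mathbb Z^m$ for $m\ge3$. Theorem 2 applies to all of them, including in regimes of long-range order.

**Example 2: Networks with Triangles.** Consider the triangular lattice, or the square lattice with both diagonals, on a large torus. Graph distance is locally given by a norm and there are no dead ends, so Theorem 2 applies.

**Example 3: Inhomogeneous Networks.** Theorem 1 needs no global connectivity. Leaves and poorly connected regions cause no false edges, and do not affect the guarantee for nodes of bounded depth elsewhere.

**Example 4: Chains and Trees.** Condition (B) fails on chains and near leaves, and there only Theorem 1(i) applies. The tree methods cited above remain appropriate.

We have not determined whether (C) can be dropped for large 3-connected graphs with triangles. The constant $C$ comes from a compactness argument, and we give no bound on its growth in $d$.

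## References

Anandkumar, A. and Valluvan, R. (2013), "Learning loopy graphical models with latent variables: efficient methods and guarantees," *Annals of Statistics*, 41, 401–435.

Banerjee, O., El Ghaoui, L., and d'Aspremont, A. (2008), "Model selection through sparse maximum likelihood estimation," *Journal of Machine Learning Research*, 9, 485–516.

Bresler, G. (2015), "Efficiently learning Ising models on arbitrary graphs," in *Symposium on Theory of Computing*.

Bresler, G., Mossel, E., and Sly, A. (2013), "Reconstruction of Markov random fields from samples: some observations and algorithms," *SIAM Journal on Computing*, 42, 563–578.

Casanellas, M., Garrote-López, M., and Zwiernik, P. (2024), "Identifiability in robust estimation of tree structured models," *Bernoulli*, 30.

Goel, S., Kane, D., and Klivans, A. (2019), "Learning Ising models with independent failures," in *Conference on Learning Theory*.

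Guo, J., Levina, E., Michailidis, G., and Zhu, J. (2010), "Joint structure estimation for categorical Markov networks," manuscript, University of Michigan.

Katiyar, A., Shah, V., and Caramanis, C. (2020), "Robust estimation of tree structured Ising models," arXiv:2006.05601.

Klivans, A. and Meka, R. (2017), "Learning graphical models using multiplicative weights," in *Foundations of Computer Science*.

Kruskal, J. (1977), "Three-way arrays: rank and uniqueness of trilinear decompositions," *Linear Algebra and its Applications*, 18, 95–138.

Molnár, A., Garre-Rubio, J., Pérez-García, D., Schuch, N., and Cirac, J. I. (2018), "Normal projected entangled pair states generating the same state," *New Journal of Physics*, 20, 113017.

Ravikumar, P., Wainwright, M., and Lafferty, J. (2010), "High-dimensional Ising model selection using $\ell_1$-regularized logistic regression," *Annals of Statistics*, 38, 1287–1319.

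Tandon, A., Han, A., and Tan, V. (2021), "SGA: a robust algorithm for partial recovery of tree-structured graphical models with noisy samples," in *International Conference on Machine Learning*.

Zahin, A., Anguluri, R., Sankar, L., Kosut, O., and Dasarathy, G. (2022), "Robust model selection of Gaussian graphical models," arXiv:2211.05690.

## Appendix I: Main Propositions and Proofs of Theorems

Proposition 1 justifies the screening. Proposition 2 rules out local symmetries. Propositions 3 and 4 use it to show that a candidate satisfying (2), exactly or approximately, is correct. Proposition 5 finds nodes satisfying (C).

We regard $P$ as a tensor in $(\mathbb R^2)^{\otimes V}$, and call any positive multiple of (1) an *Ising tensor*. A $2\times2$ matrix with subscript $k$ acts on coordinate $k$. For a row vector $v=(v_0,v_1)$, write

$$v_bP=v_0P^{b\to0}+v_1P^{b\to1},$$

where $P^{b\to\xi}$ is the slice $x_b=\xi$. Each slice is an Ising tensor on $G-b$, and

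$$P^{b\to1}=e^{\theta_b}D_bP^{b\to0},\qquad D_b=\bigotimes_{k\ne b}\mathrm{diag}(1,e^{\theta_{bk}}).$$

The *conditional tensors on $T$* are the slices obtained by fixing all coordinates outside $T$. A matrix is *monomial* if it is diagonal or antidiagonal, and *elliptic* if it has no real eigenvalue.

For a candidate at $b$, put $M_j=\tilde K_j^{-1}K_j$. This matrix has unit column sums and positive determinant, so it is monomial only if $M_j=I$. Let $v$ and $u$ be rows $0$ and $1$ of $M_b$, and define

$$W_k=M_k^{-1}\mathrm{diag}(1,e^{\tilde\theta_{bk}})M_k,\qquad W=\bigotimes_{k\in S}W_k,\qquad \Phi=\frac{u_bP-\mu Wv_bP}{P^{b\to0}}.\tag{4}$$

Here $\mu=e^{\tilde\theta_b}$ and the division is entrywise. Each $W_k$, $k\in S$, has distinct positive eigenvalues. We set $W_k=I$ for $k\notin S$.

For constants $C_1,C_2$, let $\Omega$ be the event that all empirical cell probabilities involving at most $C_1$ nodes are within $C_2\eta$ of their expectations. We take $C_1$ large enough for Steps 1 and 2. Hoeffding's inequality and a union bound then give $C_2$ with $\Pr(\Omega)\ge1-\delta$.

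**Proposition 1** *(Screening). Assume (A). On $\Omega$, if $\eta$ is below a positive constant, then $N(j)\subset L_j$ for all $j$.*

**Proposition 2** *(No local symmetry). Let $Q$ be an Ising tensor on a graph in which every nonempty subset $T'$ of $T$ has $|\partial T'|\ge2$. Let $g=\bigotimes_{k\in T}g_k$ with $\det g_k>0$.*

*(i) If every conditional tensor on $T$ is an eigenvector of $g$, then each $g_k$ has a scalar power.*

*(ii) If $gQ\propto Q$ and no $g_k$ is antidiagonal, then every $g_k$ is scalar.*

**Proposition 3** *(Uniqueness). Let $b$ satisfy (B), and suppose that $b$ satisfies (C) or $M_b=I$. Let $S$ lie within distance $2d$ of $b$, and let $\Phi=0$ for some real $\mu$. Then $S=N(b)$, all $M_j=I$, $\tilde\theta_{bk}=\theta_{bk}$ and $\mu=e^{\theta_b}$.*

**Proposition 4** *(Stability). Assume (A). There are constants $c_0,C_0>0$ with the following property. Let $b$ satisfy (B), and let a candidate at $b$ have $\|\Phi\|\le\epsilon\le c_0$. Suppose that $b$ satisfies (C) or $\|M_b-I\|\le\epsilon$. Then $S\supset N(b)$, and*

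$$\|M_j-I\|\le C_0\epsilon\quad(j\in N[b]),\qquad|\tilde\theta_{bk}-\theta_{bk}|\le C_0\epsilon\quad(k\in N(b)).$$

*If $S=N(b)$, then also $|\tilde\theta_b-\theta_b|\le C_0\epsilon$.*

**Proposition 5** *(Anchors). Let $G$ be connected, with degrees at most $d$ and $p\ge d^{d+1}$. If $G$ is triangle-free or has no dead ends, every node is within distance $d$ of a node satisfying (C).*

**Proof of Theorem 1.** Work on $\Omega$, so that Proposition 1 applies. Round each true channel and parameter to its net. By (2), the population version of the left side of (3) vanishes at the true values. The rounded true candidate at each node therefore passes (3) if $C_\lambda$ is large enough. By induction, Step 3 never removes a rounded true channel or candidate. This proves (i).

For any candidate, the population residuals in (3) are obtained by applying $\bigotimes_SM_k\otimes\bigotimes_UK_j$ to $u_bP_{R\cup U}-\mu Wv_bP_{R\cup U}$, where $P_{R\cup U}$ is the marginal of $P$. This map has a bounded inverse, and the entries of $P_{R\cup U}$ are bounded below. Since $U\supset\partial R$, replacing $P$ by $P_{R\cup U}$ in (4) leaves $\Phi$ unchanged. Hence every retained candidate has $\|\Phi\|=O(\eta)$.

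Let $b_0,\dots,b_r=b$ be a path as in the definition of $r(b)$. By Proposition 4, every candidate retained at $b_0$ contains $N(b_0)$ and has errors at most $C\eta$ on $N[b_0]$. After one sweep, all of $\mathcal K_{b_1}$ is thus within $C\eta$ of $K_{b_1}$. Proposition 4 then applies at $b_1$, and so on.

For $C$ large enough, after $t+1$ sweeps all candidates at $b_t$ contain $N(b_t)$ and have errors at most $C^{t+1}\eta$ on $N[b_t]$, provided that this number is at most one. The rounded true candidate survives, so the smallest set $S$ at $b$ is $N(b)$. This proves (ii). □

**Proof of Theorem 2.** Condition (B) holds everywhere, so $r(b)\le d$ for all $b$ by Proposition 5. Apply Theorem 1. □

**Proof of Theorem 3.** (i) Given a second model, choose $\alpha,\beta,\kappa$ so that both satisfy (A). The second model supplies a candidate with $\Phi=0$ at every node. Apply Proposition 4 with $\epsilon=0$, first at the node satisfying (C) and then along paths. All channels agree. Since they are invertible, the distributions of $X$ agree too.

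(ii) Replacing $X_j$ by $Y_j$ replaces the factor $\rho_j^{x_j}$ in (1) by

$$f(y,x_k,x_l)=K_j(y,0)+K_j(y,1)\rho_j.$$

Complementing both $x_k$ and $x_l$ inverts $\rho_j$, so $f(1,x_k,x_l)=\rho_jf(0,1-x_k,1-x_l)$. The tables $f(0,\cdot,\cdot)$ and $f(1,\cdot,\cdot)$ thus have the same odds ratio, and $\log f$ has no three-way term. The determinant of $f(0,\cdot,\cdot)$ is $\epsilon(1-\epsilon)e^{\theta_j}(1-e^{\theta_{jk}})(1-e^{\theta_{jl}})\ne0$, so $k$ and $l$ interact. □

## Appendix II: Proofs of Propositions

**Proof of Proposition 1.** Let $F=N(j)\cap L_j$ at the start of a round, and suppose that $F'=N(j)\setminus F$ is nonempty. With the true channels on $F$, the population weights give the distribution conditional on $X_F=0$. Work under this distribution.

Let $Z$ avoid $F'$, and put $h=\sum_{k\in F'}\theta_{jk}X_k$. Conditioning on $Y_Z$ does not change the full conditional distributions of $X_j$ or of the $X_k$ with $k\in F'$. Hence $\mathrm{Var}(h\mid Y_Z)$ is bounded below. So is $\mathrm{Cov}(X_j,h\mid Y_Z)$, because the full conditional mean of $X_j$ is a function of $h$ with slope bounded below. Also,

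$$\mathrm{Cov}(Y_j,Y_k\mid Y_Z)=\det K_j\det K_k\,\mathrm{Cov}(X_j,X_k\mid Y_Z).$$

For some $k\in F'$ and a constant $\tau>0$, it follows that

$$\mathrm{Res}(Z)-\mathrm{Res}(Z\cup\{k\})\ge\mathbb E\,\mathrm{Cov}(Y_j,Y_k\mid Y_Z)^2\ge\tau .$$

Take $m_0=\lceil1/\tau\rceil$. Cell probabilities on at most $m_0+1$ nodes are bounded below. For small $\epsilon_0$ and $\eta$, some choice from the net therefore estimates all relevant values of Res to within $\tau/4$. Until a node of $F'$ is selected, each step lowers Res by at least $\tau/2$. Since $\mathrm{Res}\le1/4$, a node of $F'$ is selected. Each round thus finds a new neighbor until none is missing. □

We use the following fact repeatedly. If a sum $\sum_kA_k$ of diagonal matrices has an entrywise positive eigenvector, then the function $\sum_kA_k(x_k,x_k)$ is constant, so every $A_k$ is scalar.

**Lemma 1** *Let every conditional tensor on $T$ of an Ising tensor be an eigenvector of $A=\sum_{k\in T}A_k$. Let $T_1$ be the set of $k$ for which $A_k$ is not diagonal.*

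*(i) If all $A_k$ have zero diagonal, then $\partial T_1=\emptyset$.*

*(ii) In general, $\partial(T_1\cap N(w))=\{w\}$ for every $w\in\partial T_1$.*

**Proof of Lemma 1.** Slicing at the nodes where $A_k$ is diagonal preserves the hypothesis, so assume $T=T_1$.

(i) Let $Q$ be a conditional tensor on $T$, with main effects $h_k$. Put

$$F_k=\begin{pmatrix}0&1\\f_k&0\end{pmatrix},\qquad f_k=\exp\Big(2h_k+\sum_{l\in T}\theta_{kl}\Big),\qquad F=\bigotimes_{k\in T}F_k .$$

Substituting $1-x$ for $x$ in (1) shows that $FQ\propto Q$. Thus $Q$ is an eigenvector of both $A$ and $FAF^{-1}$, and their commutator annihilates $Q$. This commutator is the sum of the diagonal traceless matrices $[A_k,F_kA_kF_k^{-1}]$, which must all vanish. Explicitly,

$$A_k(1,0)^2=f_k^2A_k(0,1)^2 .$$

Since $A_k\ne0$, this determines $f_k$. But if $k$ had a neighbor outside $T$, changing that neighbor's value would change $f_k$.

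(ii) If $Q$ is a conditional tensor with $x_w=0$, then $Q$ and $D_wQ$ are eigenvectors of $A$, where $D_w$ is restricted to $T$. So $Q$ is an eigenvector of $D_w^{-1}AD_w-A$. The terms of this sum have zero diagonal and are nonzero exactly on $T_1\cap N(w)$. Apply (i) in the graph with $w$ removed. □

**Proof of Proposition 2.** Normalize so that $\det g_k=1$.

(i) The elements of $SL_2(\mathbb R)^T$ that have all conditional tensors as eigenvectors form a real algebraic group. Such a group has finitely many components. If it is infinite, its Lie algebra therefore contains a nonzero $A=\sum A_k$, with traceless terms, satisfying the hypothesis of Lemma 1. Then $T_1\ne\emptyset$, and Lemma 1(ii) gives a nonempty subset of $T$ with only one outside neighbor. This is excluded, so the group is finite.

(ii) Remove from $T$ the nodes where $g_k$ is scalar, and suppose that $T\neq\emptyset$. By (i), every $g_k$ has finite order and is elliptic.

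*Reduction to a set with two outside neighbors.* Take $w\in\partial T$. Both slices at $w$ are eigenvectors of $g$, so $h=g^{-1}D_w^{-1}gD_w$ fixes $Q^{w\to0}$. Its factors are $I$ outside $T\cap N(w)$. On that set,

$$\mathrm{tr}\,h_k=2-4g_k(0,1)g_k(1,0)\sinh^2(\theta_{wk}/2)>2,$$

because an elliptic matrix has off-diagonal entries of opposite signs. Thus $h_k$ has infinite order.

As in (i), we obtain a Lie algebra element, now in the graph with $w$ removed, whose set $T_1\subset T\cap N(w)$ is nonempty. By assumption, $T_1$ has an outside neighbor $w'\ne w$. By Lemma 1(ii), the set $\Pi=T_1\cap N(w')$ has $\partial\Pi=\{w,w'\}$ in the original graph. Both $w$ and $w'$ are adjacent to all of $\Pi$.

We claim that $w'\notin T$. Otherwise $\Pi\cup\{w'\}\subset T$, so $w'$ has a neighbor outside $\Pi\cup\{w\}$. Regard $\ell_{w'}Q^{w\to0}$ as a matrix, with rows indexed by $x_\Pi$. It has rank two unless the row vector $\ell$ has a zero entry. Replacing $\ell$ by $\ell g_{w'}$ preserves the rank, so $g_{w'}$ is monomial. An elliptic monomial matrix is antidiagonal, which is excluded.

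It follows that all four conditional tensors on $\Pi$ are eigenvectors of $g_\Pi=\bigotimes_{k\in\Pi}g_k$. Write them as $\Delta Q_0$, up to scale, with $\Delta\in\{I,D_w,D_{w'},D_wD_{w'}\}$ restricted to $\Pi$. Then $Q_0$ is an eigenvector of each $g^\Delta=\Delta^{-1}g_\Pi\Delta$.

*Producing a diagonal symmetry.* Let $\mathfrak g$ be the Lie algebra of sums $\sum_{k\in\Pi}A_k$, with $A_k\in\mathfrak{sl}_2(\mathbb R)$, that have $Q_0$ as an eigenvector. It is nonzero, because $h$ restricted to $\Pi$ has infinite order. Choose a minimal $\Pi_0\subset\Pi$ such that the subalgebra $\mathfrak h$ of elements supported in $\Pi_0$ is nonzero. By minimality, the projection $\pi_k:\mathfrak h\to\mathfrak{sl}_2(\mathbb R)$ is injective for each $k\in\Pi_0$. Its image is invariant under conjugation by the four matrices $g_k^\Delta$.

Write $g_k=(\cos\phi)I+(\sin\phi)J_k$, with $J_k$ traceless of determinant one. The corresponding matrices for $g_k^\Delta$ have the form

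$$J_k^\Delta=\begin{pmatrix}a&a's\\a''/s&-a\end{pmatrix},\qquad a'a''<0,\tag{5}$$

where $s>0$ takes at least three distinct values as $\Delta$ varies.

The determinant is a quadratic form of signature $(1,2)$ on $\mathfrak{sl}_2(\mathbb R)$, and conjugation by $g_k^\Delta$ is a nontrivial rotation about $J_k^\Delta$. Its invariant lines are its axis and, only if $\cos\phi=0$, the lines orthogonal to the axis. No two of the axes are orthogonal. A line invariant under all four rotations must therefore be orthogonal to all the axes, with $\cos\phi=0$. But then $a\neq0$, since $g_k$ is not antidiagonal, and the matrices (5) span $\mathfrak{sl}_2(\mathbb R)$. So there is no common invariant line and, taking orthogonal complements, no common invariant plane. Each $\pi_k$ is thus an isomorphism.

Fix $k_0\in\Pi_0$ and put $A^\Delta=\pi_{k_0}^{-1}(J_{k_0}^\Delta)$. This element commutes with $g^\Delta$, so $\pi_kA^\Delta$ is a multiple of $J_k^\Delta$. The automorphism $\pi_k\pi_{k_0}^{-1}$ preserves the determinant and permutes the two sheets of $\{\det=1\}$. At each node, the matrices (5) lie on one sheet. Hence $\pi_kA^\Delta=\pm J_k^\Delta$, with a sign independent of $\Delta$.

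The differences $A^\Delta-A^I$ therefore have zero diagonal at every node. By (5), two of them are not proportional at $k_0$. Their commutator is a nonzero diagonal element of $\mathfrak h$, which is impossible because $Q_0$ is positive. □

**Proof of Proposition 3.** We have $u_bP=\mu Wv_bP$. By (B), $b$ and all nodes of $S$ have degree at least three. Also $\mu\ne0$, since $u_bP\neq0$.

First let $M_b=I$. Then $g=D_b^{-1}W$ satisfies $gP^{b\to0}\propto P^{b\to0}$. No $g_k$ is antidiagonal, because $W_k$ has positive trace. By (B), Proposition 2(ii) applies in $G-b$ with $T=S\cup N(b)$. Thus $W_k\propto\mathrm{diag}(1,e^{\theta_{bk}})$ for all $k$. It follows that $S=N(b)$ and that each $M_k$ is monomial, hence equal to $I$. The remaining claims follow.

It remains to rule out $M_b\ne I$ under (C). In that case $u$ or $v$ has no zero entry. Replacing $(u,v,W,\mu)$ by $(v,u,W^{-1},1/\mu)$ if necessary, assume $v_0v_1\ne0$. Let $S_1$ be the set of $k$ for which $W_k$ is not diagonal.

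*Case 1: $S_1=\emptyset$.* Then $(u_0+u_1\rho_b)/(v_0+v_1\rho_b)$ is a product of functions of single coordinates. Its odds ratio in two neighbors $k,l$ of $b$ equals one. Expanding this identity gives

$$(u_1v_0-u_0v_1)\big(u_0v_0-u_1v_1e^{\theta_{bk}+\theta_{bl}}\rho^2\big)=0,$$

where $\rho$ is the value of $\rho_b$ at $x_k=x_l=0$. The first factor is nonzero, and a third neighbor provides two values of $\rho$. So $u_0v_0=u_1v_1=0$ and $u=0$, a contradiction.

*Case 2: $S_1\ne\emptyset$ and $S_1\cap N(b)=\emptyset$.* Each conditional tensor $Q$ on $S_1$ satisfies

$$(u_0+u_1\rho_b)Q=\gamma\,(v_0+v_1\rho_b)\Big(\bigotimes_{k\in S_1}W_k\Big)Q$$

for some $\gamma\ne0$. The two scalar factors cannot both vanish, so neither does. Proposition 2(i) gives each $W_k$, $k\in S_1$, a scalar power. This is impossible, since its eigenvalues are positive and distinct.

*Case 3: $S_1\cap N(b)\ne\emptyset$.* By (C1), there is $c\in\partial S_1\setminus N[b]$. Put $Q=P^{c\to0}$, $\varphi=v_bQ$ and $\psi=u_bQ$. Let $W'$ be $W$ without its diagonal factor at $c$. The two slices at $c$ give $\psi\propto W'\varphi$ and $D_c\psi\propto W'D_c\varphi$. Therefore

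$$g\varphi=\gamma\varphi\ \text{ for some }\gamma,\qquad g=D_c^{-1}W'^{-1}D_cW'.$$

The factors $g_k$ have determinant one. They are nonscalar on $T=S_1\cap N(c)\neq\emptyset$ and equal to $I$ elsewhere. None is antidiagonal, because the factors of $D_cg$ have positive trace.

Suppose that some $m\in N(b)$ lies outside $T\cup\partial T$. The tensor $\Xi=gQ-\gamma Q$ satisfies $v_b\Xi=0$. Since $D_m$ commutes with $g$, we have $\Xi^{m\to1}=e^{\theta_m}D_m\Xi^{m\to0}$. Thus both $(v_0,v_1)$ and $(v_0,e^{\theta_{bm}}v_1)$ annihilate $\Xi^{m\to0}$ at $b$. These vectors are independent, so $\Xi=0$. This contradicts Proposition 2(ii) in $G-c$.

Otherwise, (C2) shows that neither $b$ nor $c$ lies in a triangle. In particular, $T$ contains no edge. Put $\tilde g=W'gW'^{-1}$, so that $\tilde g\psi\propto\psi$. For a configuration $y$ outside $T\cup\{b\}$ with $y_c=0$, let $\varphi^y,\psi^y$ be the corresponding slices on $T$.

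We first show that $T\subset N(b)$. Suppose $k\in T\setminus N(b)$. Both slices have the factor $(1,\rho_k(y))$ at $k$. This vector is an eigenvector of $g_k$ when $\varphi^y\ne0$, and of $\tilde g_k$ when $\psi^y\ne0$. Each of these nonscalar matrices has at most two eigenlines. The slices can vanish only if $T\cap N(b)=\emptyset$, and then each vanishes at no more than one value of $\rho_b(y)$. They never vanish together, and for some $y$ neither vanishes. Hence $\rho_k$ takes at most three values, and $k$ has exactly two neighbors other than $c$. But then $\rho_k$ takes three values with $\varphi^y\ne0$, because a neighbor of $b$ outside these two can be adjusted to make the slice nonzero. This is a contradiction.

Since $b$ lies in no triangle and $N(b)\subset T\cup\partial T$, we now have $T=N(b)$. So $\varphi^y$ is a sum of two product tensors in at least three coordinates, whose factors are nonproportional in every coordinate. Such a decomposition is unique up to order and scaling (Kruskal, 1977). Therefore $g_k$ preserves the pair of lines with slopes $\rho$ and $e^{\theta_{bk}}\rho$, where $\rho$ is the value of $\rho_k$ at $y$ and $x_b=0$. A third neighbor of $k$ provides two such pairs. Thus $g_k^2$ fixes at least three lines and is scalar. As $g_k$ is nonscalar with determinant one, it is elliptic and exchanges the lines in both pairs. This determines $g_k$ up to a scalar.

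The conjugate $\tilde g_k$ is also elliptic, so $\psi^y$ is not a product tensor, and the same argument gives $\tilde g_k\propto g_k$. Then $W_k$ permutes the two nonreal eigenlines of $g_k$. Its square fixes these lines as well as two real ones, so it is scalar. This contradicts the fact that $W_k$ has distinct positive eigenvalues. □

**Proof of Proposition 4.** *Localization.* Let $S'$ consist of the nodes of $S$ that can be reached from $b$ within $S\cup\{b\}$ by steps of graph distance at most two. Then $S'$ lies within distance $2d$ of $b$ and contains $S\cap N(b)$. The sets $S'\cup\{b\}$ and $S\setminus S'$ have disjoint closed neighborhoods. Hence

$$\Phi=u_0+u_1\rho_b-\mu f'f'',$$

where $\rho_b$ and $f'$ depend only on the first neighborhood, and $f''$ only on the second. Fixing the coordinates in the second gives a residual of the form (4) for $S'$, of size at most $\epsilon$, with $\mu$ replaced by a bounded real number. We may therefore assume $S=S'$, with $\mu$ in a bounded interval.

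*Compactness.* Now $\Phi$ depends only on the edges meeting $S\cup\{b\}$ and on finitely many parameters in a compact set. There are finitely many such configurations up to isomorphism. For each, fix a graph in which it occurs with $b$ satisfying the hypotheses. If (C) is not assumed, append $M_b-I$ to $\Phi$.

By Proposition 3, $\Phi$ vanishes only at the true candidate. In particular, $\|\Phi\|$ is bounded below when $S\ne N(b)$. For $S=N(b)$, it suffices to show that the derivative of $\Phi$ in the candidate is injective at the truth. Indeed, consider a sequence along which the ratio of the error to $\|\Phi\|$ diverges. A subsequence converges to a true candidate, and its normalized errors converge to a nonzero vector in the kernel of that derivative.

*Injectivity.* Let a tangent vector lie in the kernel, with components $\dot M_j,\dot\theta_{bk},\dot\mu$. The $\dot M_j$ have zero column sums. Put $s=\dot M_b(1,0)$, $t=\dot M_b(0,1)$ and $\Lambda_k=\mathrm{diag}(1,e^{\theta_{bk}})$. Differentiating $u_bP=\mu Wv_bP$ gives

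$$\Big(\frac{\dot\mu}{\mu}+\sum_{k\in N(b)}A_k\Big)P^{b\to0}=\Big(\frac s{\rho_b}+s-t-t\rho_b\Big)P^{b\to0},\tag{6}$$

where

$$A_k=\dot M_k-\Lambda_k^{-1}\dot M_k\Lambda_k+\mathrm{diag}(0,\dot\theta_{bk}).$$

Let $A=\sum A_k$, and let $T_1$ be the set where $A_k$ is not diagonal. We claim that $T_1=\emptyset$ and $s=t=0$.

If (C) is not assumed, then $s=t=0$ already. In that case $T_1=\emptyset$ by Lemma 1(ii) in $G-b$ and (B).

Under (C), a nonempty $T_1$ would have an outside neighbor $c\notin N[b]$. Neither $A$ nor $\rho_b$ involves $x_c$. Comparing the two slices of (6) at $c$ shows that $D_c^{-1}AD_c-A$ annihilates the slice $x_b=x_c=0$ of $P$. By Lemma 1(i), $\partial(T_1\cap N(c))\subset\{b,c\}$, contrary to (B). So $T_1=\emptyset$, and (6) says that $s/\rho_b-t\rho_b$ is an affine function of $x$. Its mixed difference in two neighbors $k,l$ vanishes, which gives $s=te^{\theta_{bk}+\theta_{bl}}\rho^2$, with $\rho$ as in Case 1 above. A third neighbor provides two values of $\rho$, so $s=t=0$.

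Since each $A_k$ is diagonal, so is $\dot M_k$, and its zero column sums give $\dot M_k=0$. Equation (6) then gives $\dot\theta_{bk}=0$ and $\dot\mu=0$. □

**Proof of Proposition 5.** If $T$ violates (C1) at $b$, so does a connected component of $T$ that contains a neighbor of $b$. We may thus take $T$ connected, and hence within distance $d$ of $b$.

Suppose that there are no dead ends. A node of $T$ farthest from $b$ has a neighbor that is farther still. This neighbor lies in $\partial T\setminus N[b]$, so (C1) holds. Condition (C2) is immediate if $\mathrm{dist}(b,c)\ge4$. Otherwise it follows by taking a neighbor of $b$ farther from $c$.

Suppose instead that $G$ is triangle-free, so that (C2) holds everywhere. Let (C1) fail at $b$ for $T$, and take $b'\in T\cap N(b)$. If $\mathrm{dist}(z,b)>d$, a shortest path from $z$ to $b'$ passes through $\partial T\subset N[b]$. No neighbor of $b$ is adjacent to $b'$. Whether the path passes through $b$ or through a neighbor of $b$ outside $T$, we obtain

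$$\mathrm{dist}(z,b')>\mathrm{dist}(z,b).$$

Start at any node $b_0$, and repeat the move $b\mapsto b'$ for as long as (C1) fails. The distance to every node $z$ with $\mathrm{dist}(z,b_0)>d$ increases at each move. Such a node exists because $p\ge d^{d+1}$, so the process stops at a node satisfying (C). No such $z$ is ever reached, so the final node is within distance $d$ of $b_0$. □
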